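\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title{\bf Existence of Time-Periodic Riemannian Metrics for Nonlinear Observers with Infinite Gain Margin on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanfelice and Praly obtain an observer with an infinite gain margin from a Riemannian metric satisfying two conditions: differential detectability and geodesic monotonicity of the output. They design metrics for each condition and leave open how to meet both. We show that both can be met on a compact set, at any rate and without added states, by a flat metric that is periodic in time. We assume that the $p$ outputs are among the $n$ state coordinates and that the system is strongly differentially observable, of any order. We also assume that, on each level set of the output, two coordinates are given by output derivatives: either both are functions of $(y,\dot y)$, or one is and the other is its time derivative. For solutions remaining in the compact set, this gives a globally convergent observer of dimension $n$ with an infinite gain margin and a contracting observer of dimension $n-p$. The assumptions hold for generic systems when $n-p\geq3$ and $p>2(n-p)$. The assumption on coordinates cannot be dropped: in every dimension $n\geq2$, an open set of observable single-output systems admits no suitable metric, periodic or time-invariant.
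\end{abstract}

\section{Introduction}

\subsection{Background}
The systems studied in this paper are smooth and are written as
\begin{equation}\label{plant}
\dot x=f(x),\qquad y=h(x),
\end{equation}
where $x=(y,z)\in\RR^p\times\RR^k$, $n=p+k$, and $h$ is the projection on the first factor. We wish to estimate the solutions that remain in a given compact set $K$.

An observable linear system has observers of dimension $n$ and of dimension $n-p$, with any rate of convergence \cite{Luenberger}. For nonlinear systems, the general constructions use more states. A high-gain observer estimates as many output derivatives as are needed to determine $x$ \cite{GK}. Nonlinear Luenberger observers and their contracting variants use a sufficiently large bank of filters \cite{AP,Pachy}. Writing these observers in the given coordinates is done by adding coordinates to the system \cite{BAP}.

Contraction \cite{LS} offers a way to keep the dimension of the system. In \cite{I,II,III}, Sanfelice and Praly study observers of dimension $n$ that decrease a Riemannian distance between the state and its estimate. These observers have an infinite gain margin, meaning that the correction term never increases this distance. In \cite{YWM}, Yi, Wang and Manchester obtain observers of dimension $n-p$ from a change of coordinates that makes the unmeasured dynamics contracting. They give convex conditions for searching for it, and they add states to deal with observability singularities. In both approaches, the main question is whether the required metric or coordinates exist.

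\subsection{Motivation}
We recall the two conditions of \cite{III}, with their original labels. We use the version for metrics depending on a known input \cite[Section IV-C]{III}, the input here being time. Let $P(t,\cdot)$ be a smooth family of Riemannian metrics and let $\Omega\subset\RR^n$ be open.
\begin{itemize}
\item[A2:] There are a continuous function $\rho\geq0$ and a number $q>0$ such that, for all $t$,
\begin{equation}\label{A2}
\partial_tP+\mathcal L_fP\leq\rho\,dh\otimes dh-qP\qquad\text{on }\Omega .
\end{equation}
\item[A3:] There is a $C^3$ function $\wp(y_a,y_b)\geq0$, with $\wp=0$ and $\partial^2\wp/\partial y_a^2>0$ on the diagonal, having the following property. For each $t$ and each minimizing geodesic $\gamma:[0,1]\to\Omega$ of $P(t,\cdot)$ with $h(\gamma(0))\neq h(\gamma(1))$,
\[
\frac{d}{ds}\,\wp\big(h(\gamma(s)),h(\gamma(0))\big)>0\qquad\forall s\in(0,1).
\]
\end{itemize}
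For a complete metric, these conditions guarantee semiglobal convergence of an observer whose correction term is the gradient of $\wp$.

Condition A2, differential detectability, follows from suitable observability properties \cite{II}. Condition A3, geodesic monotonicity, is equivalent to the infinite gain margin of that observer. It forces the level sets of $h$ to be totally geodesic, and it holds for product metrics \cite[Section III]{III}.

Much less is known about having both. Besides particular examples, \cite{III} covers two classes. One consists of the systems for which a constant metric satisfies A2 in coordinates where $h$ is linear. The other consists of the single-output systems for which all $n$ functions $h,L_fh,\dots,L_f^{n-1}h$ are coordinates. The conclusion of \cite{III} identifies the lack of a general method as the main obstacle to using the theory. That paper also suggests, through one example, that input-dependent metrics may help. This leads to the following question:
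\begin{itemize}
\item[(Q)] {\it Does observability provide a metric satisfying A2 and A3, in the dimension of the system, if the metric may depend periodically on time?}
\end{itemize}
Periodicity keeps the metrics $P(t,\cdot)$ uniformly equivalent on compact sets. The decrease of the distance therefore cannot be produced by a metric that merely shrinks.

\subsection{Contributions}
The answer to (Q) is positive as soon as two of the $k$ unmeasured coordinates are given by output derivatives, however large $k$ is.
\begin{enumerate}
\item In Theorem~\ref{main}, we prove this for systems that are strongly differentially observable on $K$, of any order. The precise condition on the two coordinates is Assumption~\ref{two}. The metric is flat and complete, and A2 holds near $K$ with any prescribed $q$. For a single output, it is enough that the three functions $h,L_fh,L_f^2h$ be part of a global coordinate system.
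\item In Corollary~\ref{obs}, under the same assumptions, we obtain periodic observers of dimensions $n$ and $n-p$, as in the linear case. They converge from every initial estimate, for solutions in $K$.
\item In Proposition~\ref{nec}, we show that the observability assumption is necessary for the conclusion of Theorem~\ref{main} when $f$ is analytic and $K$ is forward invariant.
\item In Propositions~\ref{zero} and~\ref{one}, we show that observability alone does not suffice. We give an obstruction that is stable under perturbation for $p=1$ and every $k$, and a counterexample with $k=1$ in which $z$ is a function of $(y,\dot y)$.
\item In Theorem~\ref{generic}, we show that generic systems satisfy both assumptions on every compact set when $k\geq3$ and $p>2k$.
\end{enumerate}

Two classical ideas enter the construction. One is the generation of Lie brackets by fast oscillations \cite{KJ,SL}. We apply it to the isometries of the level sets, with a phase containing the measured output. The other is the use of modulating functions to evaluate derivatives by integration \cite{Shinbrot}. Our results concern existence: the gains and frequencies involved are large, and we do not study sensitivity to noise.

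\section{Preliminaries and Notation}

Smooth means $C^\infty$. All functions of time in the construction have period $1$, so we take $t$ in $\TT=\RR/\mathbb Z$. We write
\[
f=(v,f_z),\qquad \D=\partial_t+L_f .
\]
Thus $v(x)$ is the value of $\dot y$, and $\D$ is differentiation along solutions. A function $g(t,y,\xi)$, with $\xi$ and $g$ in $\RR^k$, is \emph{$\lambda$-contracting at $(t,y)$} if
\[
d^\top\partial_\xi g(t,y,\xi)\,d\leq-\lambda|d|^2\qquad\forall\,\xi,d\in\RR^k .
\]
It is \emph{$\lambda$-contracting} if this holds at every $(t,y)$. A cutoff is a smooth, compactly supported function with values in $[0,1]$.

\begin{assumption}[Strong differential observability]\label{sdo}
For some $m$, the map $H=(h,L_fh,\dots,L_f^mh)$ is injective on $K$ and has rank $n$ at each point of $K$.
\end{assumption}

The map $H$ is then an embedding on a neighborhood of $K$.

\begin{remark}\label{compact}
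Assumption~\ref{sdo} holds if the functions $L_f^jh$, $j\geq0$, separate the points of $K$ and no nonzero tangent vector at a point of $K$ annihilates all of them. Indeed, compactness of the set of unit tangent vectors gives an $m$ for which the rank is $n$. This $H$ separates all sufficiently close pairs in $K$. The remaining pairs form a compact set, so they are separated after increasing $m$.
\end{remark}

\begin{assumption}[Two coordinates given by output derivatives]\label{two}
We have $k\geq2$ and, for each $y_0\in h(K)$, there is a smooth map $\psi^0:\RR^n\to\RR^k$ with the following properties. The map $\psi^0(y_0,\cdot)$ is an orientation-preserving diffeomorphism of $\RR^k$. On a neighborhood of $K\cap h^{-1}(y_0)$, the component $\psi^0_1$ is a smooth function of $(y,v(x))$, and either
\begin{itemize}
\item[a)] $\psi^0_2$ is also a smooth function of $(y,v(x))$, or
\item[b)] $\psi^0_2=L_f\psi^0_1$.
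\end{itemize}
\end{assumption}

No compatibility is required between different values of $y_0$. After ordering the components of $z$, Assumption~\ref{two} holds with $\psi^0=z$ in each of the following cases.
\begin{itemize}
\item $\dot y_1$ and $\dot y_2$ are components of $z$. This covers mechanical systems with two measured positions, with any additional unknown parameters or internal dynamics.
\item $\dot y_1$ and $\ddot y_1$ are components of $z$.
\item $k\geq2$ and Assumption~\ref{sdo} holds with $m=1$. No monotonicity of $v$ in $z$ is needed.
\end{itemize}

We shall use the disc theorem \cite[Chapter 8, Section 3]{Hirsch} in the following form. For $k\geq2$, orientation-preserving embeddings into $\RR^k$ of finitely many disjoint closed balls of $\RR^k$, with disjoint images, extend to a diffeomorphism of $\RR^k$. This diffeomorphism can be joined to the identity by an isotopy with compact support.

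\section{On the Existence of a Periodic Metric}

\subsection{A Sufficient Condition for Conditions A2 and A3}

\begin{theorem}\label{main}
Suppose Assumptions~\ref{sdo} and~\ref{two} hold. For every $\lambda>0$, there are a bounded open neighborhood $\Omega$ of $K$ and smooth maps $\phi:\TT\times\RR^n\to\RR^k$ and $g:\TT\times\RR^p\times\RR^k\to\RR^k$ such that
\begin{itemize}
\item[i)] the maps $\phi(t,y,\cdot)$ are diffeomorphisms of $\RR^k$, and their inverses have a common Lipschitz constant;
\item[ii)] $g$ is $\lambda$-contracting, and does not depend on $y$ for large $|y|$;
\item[iii)] $\D\phi=g(t,y,\phi)$ on $\TT\times\Omega$.
\end{itemize}
The periodic metric
\begin{equation}\label{metric}
P(t,x)=\frac{\partial h}{\partial x}^{\!\top}\frac{\partial h}{\partial x}
+\frac{\partial\phi}{\partial x}(t,x)^\top\frac{\partial\phi}{\partial x}(t,x)
\end{equation}
is flat and complete for each $t$. It satisfies A3 on $\RR^n$, and A2 on $\Omega$ with $q=\lambda$.
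\end{theorem}

The proof is in Section~\ref{construction}. To write the observers, we use the coordinates $(y,\xi)=(y,\phi(t,x))$. Let $\bar v(t,y,\xi)$ be a smooth function with compact support such that $\bar v(t,y,\phi(t,x))=v(x)$ on $\TT\times\Omega$.

\begin{corollary}\label{obs}
Under the assumptions of Theorem~\ref{main}, there is $\kappa^*$ such that the following holds for every solution of \eqref{plant} remaining in $K$ and every initial estimate.
\begin{enumerate}
\item The observer of dimension $n-p$
\[
\dot{\hat\xi}=g(t,y,\hat\xi),\qquad \hat z=\phi(t,y,\cdot)^{-1}(\hat\xi)
\]
gives $|\hat z(t)-z(t)|\leq Ce^{-\lambda t}|\hat\xi(0)-\phi(0,x(0))|$, where $C$ is the constant in item i).
\item For each $\kappa\geq\kappa^*$, the observer of dimension $n$
\begin{equation}\label{full}
\dot{\hat y}=\bar v(t,\hat y,\hat\xi)-\kappa(\hat y-y),\qquad
\dot{\hat\xi}=g(t,\hat y,\hat\xi)
\end{equation}
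gives $\frac{d}{dt}d_t(\hat x,x)^2\leq-\lambda\,d_t(\hat x,x)^2$, where $d_t$ is the distance of $P(t,\cdot)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The first claim follows from items i)--iii). For the second, $d_t^2=|\hat y-y|^2+|\hat\xi-\xi|^2$, and $\xi$ remains in a fixed compact set. By item ii), $|g(t,\hat y,\xi)-g(t,y,\xi)|\leq C_1|\hat y-y|$ for some $C_1$, which we also take as a Lipschitz constant of $\bar v$. Then
\[
\tfrac12\tfrac{d}{dt}d_t^2\leq-(\kappa-C_1)|\hat y-y|^2+2C_1|\hat y-y||\hat\xi-\xi|-\lambda|\hat\xi-\xi|^2 .
\]
The claim follows by completing the square.
\end{IEEEproof}

For $\hat x\in\Omega$, \eqref{full} is the gradient observer of \cite{III}, namely
$\dot{\hat x}=f(\hat x)-\kappa P(t,\hat x)^{-1}\frac{\partial h}{\partial x}^\top(h(\hat x)-y)$.
Outside $\Omega$, the copy of $f$ is modified.

\begin{example}\normalfont
Consider an oscillator with measured position and unknown polynomial force,
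\[
\ddot y=\theta_0+\theta_1y+\dots+\theta_ly^l,\qquad\dot\theta=0,\qquad l\geq1 .
\]
The coordinates $z=(\dot y,\ddot y,\theta_1,\dots,\theta_l)$ are global, so Assumption~\ref{two} holds. Let $K$ be any compact set without equilibria. An output issued from $K$ is analytic and not constant, so it determines $\theta$. Likewise, a variation with $\delta y\equiv0$ satisfies $\sum_j\delta\theta_jy(t)^j\equiv0$, so it is zero. By Remark~\ref{compact}, Theorem~\ref{main} applies. In contrast, $h,\dots,L_f^{n-1}h$ fail to be coordinates at every turning point, since $dL_f^3h$ is a multiple of $dL_fh$ wherever $\dot y=0$.
\end{example}

\subsection{Construction of the Functions $\phi$ and $g$}\label{construction}

The idea is that an observer with access to $\dot y$ would have little to store in the two coordinates of Assumption~\ref{two}. We superpose on their estimates a small, rapidly rotating signal, which serves as a working memory for computing all the other coordinates. We then remove the need for $\dot y$, using isometries only, so that contraction is not affected.

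Modifying $f$ outside a neighborhood of $K$, we may assume that it has compact support. Its flow is denoted $X(x,t)$. Let $U$ be a bounded open neighborhood of $K$, to be fixed in Lemma~\ref{charts}. For smooth functions on $\TT\times\RR^n$, we set
\[
\|a\|=\sup_{\TT\times U}\big(|a|+|\partial_za|\big),\qquad
r[\phi,g]=\D\phi-g(t,y,\phi).
\]
This norm involves \emph{no derivative in $t$ or $y$}. In this subsection, all estimates $O(\cdot)$ of such functions refer to it. We write $a\simeq b$ when
\[
a(t,x)-b(t,x)=B(t,y,v(x))\quad\text{on }\TT\times U
\]
for some smooth $B$. This relation is preserved under multiplication by $\chi$ and by $\D\chi$, for any smooth $\chi(t,y)$. Finally, we identify $\RR^k$ with $\CC\times\RR^{k-2}$ through
\[
\xi=(\xi',\xi''),\qquad\xi'=\xi_2+i\xi_1,\qquad\xi''=(\xi_3,\dots,\xi_k).
\]

\subsubsection{Removing functions of $\dot y$}

\begin{lemma}\label{bracket}
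Let $k\geq2$, and let $\phi(t,x)$, $g(t,y,\xi)$ and $B(t,y,w)$ be smooth with values in $\RR^k$. For each $\varepsilon>0$, there are smooth $\tilde\phi$ and $\tilde g$ such that
\[
\|\tilde\phi-\phi\|\leq\varepsilon,\qquad
\big\|r[\tilde\phi,\tilde g]-r[\phi,g]+B(t,y,v(x))\big\|\leq\varepsilon .
\]
Moreover, $\tilde g-g$ is affine in $\xi$, has a skew-symmetric linear part, and vanishes for large $|y|$.
\end{lemma}

\begin{IEEEproof}
On compact sets, $B$ and $\partial_wB$ can be approximated simultaneously by using a polynomial in $w$ with smooth coefficients in $(t,y)$. Each monomial in $w$ is a multiple of a derivative of $\ell\mapsto(1+\ell^\top w)^{-1}$ at $\ell=0$. It is therefore a $C^1$ limit of difference quotients of this function. So $B(t,y,v(x))$ is approximated in $\|\cdot\|$ by finite sums of terms
\[
\frac{b(t,y)}{\nu(x)},\qquad\nu=1+\ell^\top v\geq\tfrac12 ,
\]
where $b$ has compact support and a single nonzero component. We can treat these terms one after another. After permuting the components, it remains to consider $B=(b/\nu,0)$ with $b$ in $\CC$.

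Let $\omega\in2\pi\mathbb N$ and $\theta=\omega(t+\ell^\top y)$. Note that $\theta$ does not depend on $z$, while $\D\theta=\omega\nu$. Define
\[
a=\frac{\sin\theta}{\sqrt\omega\,\nu},\qquad
u=-\frac{2ib\cos\theta}{\sqrt\omega\,\nu}-\frac{b\sin2\theta}{2\omega\nu^2},
\]
\[
\tilde\phi=\big(e^{ia}(\phi'+u),\,\phi''\big),\qquad
\tilde g=g+\big(i\sqrt\omega\,(\xi'\cos\theta+2b\sin\theta),\,0\big).
\]
Then $\tilde\phi-\phi=O(\omega^{-1/2})$ and
\[
\D a=\sqrt\omega\cos\theta+O(\omega^{-1/2}),\qquad
\D u=2i\sqrt\omega\,b\sin\theta-\frac b\nu\cos2\theta+O(\omega^{-1/2}).
\]
Since $e^{ia}=1+ia+O(\omega^{-1})$ and $2\sin^2\theta+\cos2\theta=1$, we get
\[
e^{ia}\D u=2i\sqrt\omega\,b\sin\theta-\frac b\nu+O(\omega^{-1/2}).
\]
Therefore
\[
\D\tilde\phi'=i\sqrt\omega\,(\tilde\phi'\cos\theta+2b\sin\theta)+\D\phi'-\frac b\nu+O(\omega^{-1/2}).
\]
We also have $g(t,y,\tilde\phi)=g(t,y,\phi)+O(\omega^{-1/2})$. The claim follows for large $\omega$.
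\end{IEEEproof}

This proof uses that rotations and translations of a plane do not commute. It has no counterpart for $k=1$; see Proposition~\ref{one}.

\subsubsection{Computing a function of the state with one complex filter}

\begin{lemma}\label{memory}
Suppose Assumption~\ref{sdo} holds on the closure of $U$. Let $\chi_0(t,y)$ be a cutoff, $\mathcal N$ a neighborhood of its support, $\Theta:\TT\times\RR^n\to\RR^{k-2}$ a smooth function, and $\varepsilon>0$. There is a number $\bar c$ such that, for every $\mu>0$, there exist smooth functions
\[
\alpha(t,y),\ \beta(t,y),\ S(t,x)\in\CC,\qquad c(t)\in\CC^{k-2},\qquad E(t,x)\in\RR^{k-2}
\]
with $\re\alpha\leq-\mu$, $|c|\leq\bar c$, $S=\beta=0$ for $(t,y)\notin\mathcal N$, and
\begin{equation}\label{memeq}
\|\D S-\alpha S-\beta\|\leq\varepsilon,\qquad\|E\|\leq\varepsilon,\qquad
\|\D E-\re(cS)+\chi_0\Theta\|\leq\varepsilon .
\end{equation}
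\end{lemma}

\begin{IEEEproof}
Since $H$ is an embedding near the closure of $U$, the function $\Theta$ agrees there with a smooth, compactly supported function of $(t,H(x))$. Truncating a Fourier series in the second argument gives
\[
\Big\|\chi_0\Theta-\sum_{j=1}^J\Theta_j\Big\|\leq\frac\varepsilon2,\qquad
\Theta_j=\chi_0\re\big(c_j(t)\,e^{i\ell_j^\top H(x)}\big),
\]
with smooth $c_j$ and with $\ell_j=(\ell_{j0},\dots,\ell_{jm})\in(\RR^p)^{m+1}$.

For $a=1,\dots,5$, let $b_a\geq0$ be smooth, with integral $1$ and support in $(\frac{a-1}5,\frac a5)$. Let $1/\delta$ be a multiple of $J$. Divide $\TT$ into consecutive windows of length $\delta$, labeled cyclically by $j=1,\dots,J$. On a window with label $j$ starting at $t_0$, write $t=t_0+\delta s$ and set
\begin{align*}
\beta&=\delta^{-1}b_1(s)\,\chi_0(t,y),\\
\alpha&=-\mu-\gamma\,\delta^{-1}b_4(s)+i\sum_{a=0}^m(-1)^a\delta^{-a-1}b_2^{(a)}(s)\,\ell_{ja}^\top y,\\
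c&=J\,b_3(s)\,c_j(t),
\end{align*}
where $\gamma>0$. The bound on $|c|$ does not depend on $\mu$, $\delta$ or $\gamma$.

In each window, the filter $\dot u=\alpha u+\beta$ is successively loaded, rotated, read and erased. Let $S_0(t,x)$ be its state at time $t$, when $u(t_0)=0$ and it is driven by the output of the solution that passes through $x$ at time $t$. By definition, $\D S_0=\alpha S_0+\beta$. For $s\geq2/5$, integration by parts gives
\begin{multline}\label{S0}
S_0=\exp\Big(-\gamma\int_0^sb_4+i\int_0^1b_2(s')\,\ell_j^\top H(x_{s'})\,ds'\Big)\\
\times\int_0^1b_1(s')\,e^{-\mu\delta(s-s')}\chi_0\big(t_0+\delta s',h(x_{s'})\big)\,ds',
\end{multline}
where $x_{s'}=X(x,\delta(s'-s))$.

Let $S=(1-\int_0^sb_5)S_0$. It vanishes near both ends of each window, so it is smooth on $\TT\times\RR^n$. Since $v$ is bounded, it vanishes for $(t,y)\notin\mathcal N$ when $\delta$ is small. On the support of $b_3$, it does not depend on $\gamma$, and \eqref{S0} gives $S=\chi_0e^{i\ell_j^\top H}+O(\delta)$. Hence
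\[
\re(cS)=\sum_j\pi_j(t/\delta)\,\Theta_j+O(\delta),
\]
where $\pi_j(t/\delta)$ equals $Jb_3(s)$ on the windows with label $j$ and zero on the others.

The function $\pi_j$ has period $J$ and mean $1$. Let $\Pi_j$ be a primitive of $\pi_j-1$, which is then periodic, and let $E=\delta\sum_j\Pi_j(t/\delta)\Theta_j$. We obtain
\[
E=O(\delta),\qquad\D E=\re(cS)-\sum_j\Theta_j+O(\delta).
\]
Fix $\delta$ so that the last two inequalities in \eqref{memeq} hold. Finally, $\D S-\alpha S-\beta=-\delta^{-1}b_5S_0$. By \eqref{S0}, this is $e^{-\gamma}$ times a function independent of $\gamma$. The first inequality holds for large $\gamma$.
\end{IEEEproof}

\subsubsection{Combining the coordinates of different level sets}
Fix $\lambda_0=\lambda+2$. The next lemma provides one periodic family of coordinates such that, at each $(t,y)$, either we already have contraction or the structure of Assumption~\ref{two} is available.

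\begin{lemma}\label{charts}
Suppose Assumptions~\ref{sdo} and~\ref{two} hold. There exist
\begin{itemize}
\item[--] a bounded open neighborhood $U$ of $K$, on the closure of which Assumption~\ref{sdo} holds,
\item[--] an open set $\mathcal G\subset\TT\times\RR^p$, a compact set $\mathcal C\subset\mathcal G$, and a locally constant function $\sigma:\mathcal G\to\{0,1\}$,
\item[--] smooth maps $\psi(t,x)$ and $F(t,y,\xi)$ with values in $\RR^k$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item Each $\psi(t,y,\cdot)$ is a diffeomorphism of $\RR^k$, and $(\partial_z\psi)^{-1}$ and $\partial_\xi F$ are bounded.
\item $\D\psi=F(t,y,\psi)$ on $\TT\times U$.
\item $F$ is $\lambda_0$-contracting at each $(t,y)\notin\mathcal C$, and $F=-\lambda_0\xi$ for large $|y|$.
\item For every smooth $\chi(t,y)$ with compact support in $\mathcal G$,
\begin{equation}\label{known}
\chi\psi_1\simeq0,\qquad\chi(\psi_2-\sigma\D\psi_1)\simeq0 .
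\end{equation}
\end{enumerate}
\end{lemma}

The proof is in the Appendix. These objects are fixed from now on.

\subsubsection{Placing the filter in the first two coordinates}

\begin{lemma}\label{carrier}
For each $\varepsilon>0$, there are smooth functions $e(t,x)$, $g(t,y,\xi)$, $B(t,y,w)$ and a smooth diagonal matrix $\Delta(t,y)\geq I$ such that, with $\phi=\Delta(\psi+e)$,
\[
\|e\|\leq\varepsilon,\qquad\big\|r[\phi,g]-B(t,y,v(x))\big\|\leq\varepsilon .
\]
Moreover, $g$ is $(\lambda_0-1)$-contracting and equals $-\lambda_0\xi$ for large $|y|$.
\end{lemma}

\begin{IEEEproof}
It suffices to obtain, for small $\varepsilon$, bounds $O(\varepsilon)$ with constants depending only on $\lambda_0$ and on the objects of Lemma~\ref{charts}. Write $\psi=(\eta,\zeta)$, so that $\eta=\psi_2+i\psi_1$. Let $L=\sup|\partial_\xi F|$ and $\Lambda=L+\lambda_0$.

Choose cutoffs $\chi_0,\dots,\chi_4$ supported in $\mathcal G$, with $\chi_0=1$ on $\mathcal C$ and $\chi_{a+1}=1$ near $\supp\chi_a$. Apply Lemma~\ref{memory} with $\Theta=\Lambda\zeta$ and $\mathcal N=\{\chi_1=1\}$. Once $\bar c$ is obtained, take
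\[
\mu=\lambda_0+L+(L+\bar c)^2 .
\]
If $k=2$, simply take $\bar c=0$, $S=\beta=0$ and $\alpha=-\mu$. Next, fix $N_0\geq\|S\|/\varepsilon$. The last parameter to be chosen is a large $\omega\in2\pi\mathbb N$; the constants in $O(1/\omega)$ may depend on all the earlier choices. Set
\[
N=1+N_0\chi_1,\qquad\varpi=\omega\chi_3,\qquad
\Delta=\operatorname{diag}\big(N(1+\sigma\varpi),\,N,\,1,\dots,1\big).
\]
Thus $\Delta\psi=(W,\zeta)$ with $W=N\eta+i\sigma N\varpi\psi_1$. Omitting the arguments $(t,y)$ of $F=(F',F'')$, we define
\begin{align*}
\phi'&=W+e^{i\omega t}S+\frac{\chi_2}{i\omega}\big(\D(N\eta)-\alpha N\eta\big),\\
\phi''&=\zeta+E+\frac{\chi_1}{\omega}\re\big(ic\,e^{-i\omega t}N\eta\big),\\
g'&=(i\varpi+\chi_2\alpha)\xi'+(1-\chi_2)\big(F'(\Delta^{-1}\xi)-i\mu\chi_4\xi_1\big)+e^{i\omega t}\beta,\\
g''&=F''(\Delta^{-1}\xi)-\Lambda\chi_0\xi''+\chi_1\re\big(c\,e^{-i\omega t}\xi'\big).
\end{align*}
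Outside $\supp\chi_4$, we have $g=F$.

\smallskip\noindent\underline{Size of $e$:}
The matrix $\Delta^{-1}$ does not depend on $z$ and has norm at most $1$. On the support of $S$, its first two entries are at most $1/(1+N_0)$. So $e=\Delta^{-1}\phi-\psi$ satisfies
\[
\|e\|\leq\frac{\|S\|}{1+N_0}+\|E\|+O(1/\omega)\leq3\varepsilon
\]
for large $\omega$. Consequently, $F(\Delta^{-1}\phi)=F(\psi)+O(\varepsilon)=\D\psi+O(\varepsilon)$.

\smallskip\noindent\underline{First component of the residual:}
By \eqref{known}, we have $W\simeq N\eta$, $\chi_4\operatorname{Im}W\simeq0$, and
\begin{multline*}
\D W-i\varpi W-\D(N\eta)\\
=iN\varpi(\sigma\D\psi_1-\psi_2)+\big[i\D(\sigma N\varpi)+N\varpi(1+\sigma\varpi)\big]\psi_1\simeq0 .
\end{multline*}
Therefore
\[
\D\phi'\simeq i\varpi W+\D(N\eta)+e^{i\omega t}(i\omega S+\D S)+O(1/\omega).
\]
We have $\varpi=\omega$ on $\supp\chi_2$, and $\chi_2=1$ on the support of $S$. Hence
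\[
(i\varpi+\chi_2\alpha)\phi'\simeq i\varpi W+\chi_2\D(N\eta)+e^{i\omega t}(i\omega+\alpha)S+O(1/\omega).
\]
On the open set where $\chi_2<1$, we have $N=1$ and $S=0$. Hence
\[
(1-\chi_2)\big(F'(\Delta^{-1}\phi)-i\mu\chi_4\phi_1\big)\simeq(1-\chi_2)\D(N\eta)+O(\varepsilon)+O(1/\omega).
\]
Subtracting and using \eqref{memeq}, we obtain, for large $\omega$,
\[
\D\phi'-g'(t,y,\phi)\simeq e^{i\omega t}(\D S-\alpha S-\beta)+O(\varepsilon)=O(\varepsilon).
\]

\smallskip\noindent\underline{Second component of the residual:}
We have
\begin{align*}
\D\phi''&=\D\zeta+\D E+\chi_1\re(c\,e^{-i\omega t}N\eta)+O(1/\omega),\\
g''(t,y,\phi)&\simeq\D\zeta-\Lambda\chi_0\zeta+\re(cS)+\chi_1\re(c\,e^{-i\omega t}N\eta)+O(\varepsilon)+O(1/\omega).
\end{align*}
The last inequality in \eqref{memeq} gives $\D\phi''-g''(t,y,\phi)\simeq O(\varepsilon)$ for large $\omega$. The terms hidden in the relations $\simeq$ define $B$. They may be large, and no bound on them is needed.

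\smallskip\noindent\underline{Contraction:}
The terms $i\varpi\xi'$ and $e^{i\omega t}\beta$ do not contribute to $d^\top\partial_\xi g\,d$. The rest of $g$ is $\chi_2g_{\rm in}+(1-\chi_2)g_{\rm out}$, where
\[
g_{\rm in}=(\alpha\xi',\,g''),\qquad g_{\rm out}=\big(F'(\Delta^{-1}\xi)-i\mu\chi_4\xi_1,\,g''\big).
\]
At each $(t,y)$, either $\chi_0=1$ or $F$ is $\lambda_0$-contracting. In both cases,
\[
d^\top\partial_\xi g_{\rm in}\,d\leq-\mu|d'|^2+(L+\bar c)|d'||d''|-\lambda_0|d''|^2\leq-(\lambda_0-1)|d|^2 .
\]
The function $g_{\rm out}$ matters only where $\chi_2<1$. There, $\chi_0=\chi_1=0$ and $F$ is $\lambda_0$-contracting. If $\chi_4<1$, then $\Delta=I$ and $g_{\rm out}$ is $\lambda_0$-contracting. If $\chi_4=1$, then $\Delta^{-1}$ changes only the first component, by a factor in $(0,1]$. Writing $d=(d_1,\bar d)$, we get
\[
d^\top\partial_\xi g_{\rm out}\,d\leq(L-\mu)d_1^2+2L|d_1||\bar d|-\lambda_0|\bar d|^2\leq-(\lambda_0-1)|d|^2 .
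\]
So $g$ is $(\lambda_0-1)$-contracting.
\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{main}}
Apply Lemma~\ref{carrier}, and then Lemma~\ref{bracket} with the resulting $B$. The second step does not change the symmetric part of $\partial_\xi g$. We obtain $\phi_\varepsilon=\Delta(\psi+e)$ and a $(\lambda+1)$-contracting $g_\varepsilon$, equal to $-\lambda_0\xi$ for large $|y|$, such that
\[
\|e\|\leq2\varepsilon,\qquad\|r\|\leq2\varepsilon,\qquad r=r[\phi_\varepsilon,g_\varepsilon].
\]
Let $\chi(x)$ be a cutoff supported in $U$ and equal to $1$ on an open neighborhood $\Omega$ of $K$. Let $M=\sup|(\partial_z\psi)^{-1}|$. Neither $\chi$ nor $M$ depends on $\varepsilon$. We can thus fix $\varepsilon$ so that $|\partial_z(\chi e)|$ and $|\partial_z(\chi r)|$ are at most $1/(2M)$ everywhere.

For fixed $(t,y)$, the map $(\psi+\chi e)\circ\psi^{-1}$ differs from the identity by a $\frac12$-Lipschitz map. So
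\[
\phi=\Delta(\psi+\chi e)
\]
satisfies item i) with the constant $2M$. Define $g$ by
\[
g(t,y,\phi(t,x))=g_\varepsilon(t,y,\phi(t,x))+\chi(x)\,r(t,x).
\]
The added term is $1$-Lipschitz in $\xi$ and vanishes for large $|y|$, which gives item ii). On $\TT\times\Omega$, we have $\phi=\phi_\varepsilon$, and item iii) is the definition of $r$.

For each $t$, the metric \eqref{metric} is Euclidean in the global coordinates $(y,\xi)$. It is therefore flat and complete. Its geodesics are straight lines, so A3 holds with $\wp=|y_a-y_b|^2$. On $\Omega$, the system reads $\dot y=\bar v$, $\dot\xi=g$. The form $\partial_tP+\mathcal L_fP$, evaluated on a vector with components $(d_y,d_\xi)$, is then
\[
2d_y^\top(\partial_y\bar v\,d_y+\partial_\xi\bar v\,d_\xi)+2d_\xi^\top(\partial_yg\,d_y+\partial_\xi g\,d_\xi).
\]
By item ii), this is at most $\rho|d_y|^2-\lambda(|d_y|^2+|d_\xi|^2)$ for a large constant $\rho$. This is A2. \hfill\IEEEQED

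\section{On Assumptions 1 and 2}

\subsection{Is Assumption 1 Necessary?}

\begin{proposition}\label{nec}
Let $f$ be analytic and $K$ be forward invariant. If, for every $\lambda>0$, there are $\phi$ and $g$ satisfying items i)--iii) of Theorem~\ref{main}, then Assumption~\ref{sdo} holds.
\end{proposition}

\begin{IEEEproof}
Let $L$ be a Lipschitz constant of $f$ on a ball containing $K$, and take $\lambda>L$. If all the functions $L_f^jh$ agree at two points of $K$, the corresponding solutions $x_a,x_b$ have the same output, by analyticity. Then, for some $C$ and all $t\geq0$,
\[
e^{-Lt}|x_a(0)-x_b(0)|\leq|x_a(t)-x_b(t)|\leq Ce^{-\lambda t}.
\]
So the two points coincide. Similarly, a tangent vector annihilating all the $L_f^jh$ generates a variation $\delta x$ with $\delta y\equiv0$. Then $\delta\xi=\partial_z\phi\,\delta z$ solves $\frac{d}{dt}\delta\xi=\partial_\xi g\,\delta\xi$, and the same two bounds give $\delta x(0)=0$. We conclude with Remark~\ref{compact}.
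\end{IEEEproof}

\subsection{Can Assumption 2 Be Removed?}
We use the fact that, when $h$ is a submersion, A3 implies that its level sets are totally geodesic; see \cite[Proposition A.3]{I} and \cite[Section III-C]{III}. Let $R$ be the metric induced by $P$ on a level set, and let $f=f^{\rm tan}+f^{\rm ort}$ be the $P$-orthogonal decomposition of $f$. For a vector field $d$ tangent to the level sets, total geodesy gives
\[
\mathcal L_{f^{\rm ort}}P(d,d)=2P(\nabla_df^{\rm ort},d)=-2P(f^{\rm ort},\nabla_dd)=0 .
\]
Hence A2 and A3 together imply, on each level set,
\begin{equation}\label{tang}
\partial_tR+\mathcal L_{f^{\rm tan}}R\leq-qR .
\end{equation}
In the next two statements, a periodic metric may have any period and may be time-invariant. It need not be flat or complete.

\begin{proposition}\label{zero}
Let $p=1$, $k\geq1$ and $K=\{0\}\times\{|z|\leq2\}$. There is a nonempty set of vector fields $f$, open in the $C^\infty$ topology, for which Assumption~\ref{sdo} holds but no periodic metric satisfies A2 and A3 on a neighborhood of $K$.
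\end{proposition}

\begin{IEEEproof}
The argument is of Bendixson--Dulac type. Suppose that $D\subset\{|z|<2\}$ is a compact domain with smooth boundary such that, on $\{0\}\times\partial D$, we have $v=0$ and $f_z$ points outward. On this boundary, $f^{\rm tan}=f$, whatever the metric is. Let $V(t)$ be the volume of $\{0\}\times D$ for $R$. Taking half the trace of \eqref{tang} and integrating over $D$, we get
\[
\dot V+\big(\text{outward flux of }f_z\text{ through }\partial D\big)\leq-\frac{kq}2V .
\]
The flux is positive. So $V$ is strictly decreasing, and cannot be periodic.

Now consider
\[
\dot y=1-|z|^2,\qquad\dot z_j=a_j(z_j-z_j^*),
\]
where the $a_j$ are distinct numbers in $[1,2)$, all $z_j^*$ are nonzero, and $|z^*|<1/2$. On the unit sphere, $v=0$ and $z^\top f_z\geq1-2|z^*|>0$. So the unit ball is a domain $D$ as above. With $u=z-z^*$, we have
\[
L_f^{l+1}h=-2\sum_ja_j^l\,z_j^*u_j-\sum_j(2a_j)^l\,u_j^2,\qquad l=1,\dots,2k .
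\]
The numbers $a_j$ and $2a_j$ are distinct and nonzero. Inverting a Vandermonde matrix expresses $u$ linearly in terms of these derivatives, which gives Assumption~\ref{sdo}.

Assumption~\ref{sdo} persists under small perturbations of $f$. So does the existence of $D$, since $\partial_zv\neq0$ on the unit sphere and $f_z$ is transverse to it.
\end{IEEEproof}

The obstruction in \cite[Section IV]{III} comes from level sets of $h$ that are circles. Here, $h$ is linear. Next, we show that Theorem~\ref{main} becomes false if Assumption~\ref{two} asks for one coordinate only and $k=1$ is allowed.

\begin{proposition}\label{one}
Consider two measured oscillators with one unknown parameter,
\[
\dot y_1=i(2+\cos z)y_1,\qquad\dot y_2=i(2+\sin z)y_2,\qquad\dot z=0,
\]
where $y\in\CC^2$ and $K=\{|y_1|=|y_2|=1,\ 0\leq z\leq\pi\}$. Near $K$, $z$ is a smooth function of $(y,\dot y)$. Yet no periodic metric satisfies A2 and A3 on a neighborhood of $K$.
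\end{proposition}

\begin{IEEEproof}
The first claim holds because $(y,\dot y)$ determines $(\cos z,\sin z)$. Suppose a suitable metric exists. Let $\varrho=\sqrt{P(\partial_z,\partial_z)}$, and consider the $1$-form $\vartheta=P(\partial_z,\cdot)/\varrho$. In polar coordinates with angles $\varphi_j=\arg y_j$, set $a_j=\vartheta(\partial_{\varphi_j})$.

The level sets are geodesics, which means that $d\vartheta(\partial_z,\cdot)=0$. Hence $\partial_za_j=\partial_{\varphi_j}\varrho$. So, on $K$, the mean $\bar a_j$ of $a_j$ over $(t,\varphi_1,\varphi_2)$ does not depend on $z$. Since $f^{\rm tan}=\vartheta(f)\,\partial_z/\varrho$, inequality \eqref{tang} reads
\[
\partial_t\varrho+\partial_z\big[(2+\cos z)a_1+(2+\sin z)a_2\big]\leq-\frac q2\varrho .
\]
Averaging gives $-\bar a_1\sin z+\bar a_2\cos z<0$ on $[0,\pi]$. This cannot hold at both endpoints.
\end{IEEEproof}

\subsection{Generic Satisfaction of Both Assumptions}

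\begin{theorem}\label{generic}
Let $k\geq3$ and $p>2k$. There is a residual set of smooth vector fields $f$ on $\RR^n$, in the Whitney topology, for which Assumptions~\ref{sdo} and~\ref{two} hold on every compact set. For these systems, Theorem~\ref{main} and Corollary~\ref{obs} hold for every $K$ and every $\lambda$.
\end{theorem}

\begin{IEEEproof}
By the multijet transversality theorem \cite[Theorem II.4.13]{GG}, the multijets of a residual set of maps are transverse to any given finite family of submanifolds. Each configuration below defines a semialgebraic set of multijets, with more independent equations than parameters. So a residual set of vector fields avoids all of them. We take $m=2$.
\begin{enumerate}
\item \emph{Two points of one level set have the same image under $H$.} There are $p+2k$ parameters. If $f$ is nonzero at one of the points, equality of $v$ and of $\frac{\partial v}{\partial x}f$ gives $2p$ equations. If $f$ vanishes at both, there are $2n$ equations.
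\item \emph{A unit vector $d$ is in the kernel of $dH$.} Then $d$ is tangent to a level set, so there are $p+2k-1$ parameters. The equality $\frac{\partial v}{\partial x}d=0$ gives $p$ equations. If $f\neq0$, the equality $\frac{\partial^2v}{\partial x^2}(d,f)+\frac{\partial v}{\partial x}\frac{\partial f}{\partial x}d=0$ gives $p$ more. Otherwise, $f=0$ gives $n$ more.
\item \emph{$\partial_zv$ has rank at most $1$ at some point.} There are $p+k$ parameters and $(p-1)(k-1)\geq2p-2$ equations.
\item \emph{$\partial_zv$ has rank less than $k$ at $p+1$ points of one level set.} There are $p+k(p+1)$ parameters and $(p+1)(p-k+1)$ equations.
\item \emph{One level set contains $p+1$ disjoint pairs on each of which $v$ is constant.} There are $p+2k(p+1)$ parameters and $p(p+1)$ equations.
\end{enumerate}
Excluding the first two configurations gives Assumption~\ref{sdo}.

Fix $y_0$ and let $v_0=v(y_0,\cdot)$. Let $\mathcal Z$ be the set of points where $v_0$ is not an immersion or takes a value that it also takes elsewhere. By items 4) and 5), $\mathcal Z$ is finite. By item 3), there is a $2\times p$ matrix $C$ such that $Cv_0$ has rank $2$ on $\mathcal Z$.

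Near each point of $\mathcal Z$, complete $Cv_0$ into a local coordinate system. Since $k\geq3$, we can adjust the last coordinate so that these charts preserve orientation and have disjoint images. By the disc theorem, there is an orientation-preserving diffeomorphism $\theta$ of $\RR^k$ with $(\theta_1,\theta_2)=Cv_0$ near $\mathcal Z$.

Let $\mathcal B$ be a closed ball whose interior contains $\{z:(y_0,z)\in K\}$. For $w\in v_0(\mathcal B)$, the preimage of $w$ in $\mathcal B$ is either a subset of $\mathcal Z$ or a single point at which $v_0$ is an immersion. By compactness of $\mathcal B$, the preimage of a small neighborhood of $w$ is close to that of $w$. In both cases, $(\theta_1,\theta_2)$ is a smooth function of $v_0$ on it. A partition of unity in $\RR^p$ gives a smooth $\Psi$ such that $(\theta_1,\theta_2)=\Psi\circ v_0$ on $\mathcal B$. Then
\[
\psi^0(y,z)=\theta(z)+\big(\Psi(v(y,z))-\Psi(v_0(z)),\,0,\dots,0\big)
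\]
satisfies case a) of Assumption~\ref{two}.
\end{IEEEproof}

\section{Conclusions}

We have shown that a strongly differentially observable system has, near a compact set, a periodic metric satisfying A2 and A3 at any rate, provided two coordinates of each level set are given by output derivatives. For these systems, asking for a Riemannian contraction with an infinite gain margin costs neither dimension nor speed, once the observer has a clock. Without some such structure, the two conditions can be incompatible on an open set of observable systems.

Two questions are left open.
\begin{enumerate}
\item {\it Under Assumptions~\ref{sdo} and~\ref{two}, can the metric be taken time-invariant?} Our proof uses time to schedule the filter of Lemma~\ref{memory} and to keep the phase in Lemma~\ref{bracket} from being stationary.
\item {\it How far can Assumption~\ref{two} be weakened when $k\geq2$?} We do not know whether one coordinate is then enough. Nor do we know whether periodic metrics exist generically for $p,k\geq2$ outside the range of Theorem~\ref{generic}.
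\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Luenberger} D. G. Luenberger. Observing the state of a linear system. \emph{IEEE Trans. Military Electronics}, 8:74--80, 1964.

\bibitem{GK} J.-P. Gauthier and I. Kupka. \emph{Deterministic Observation Theory and Applications}. Cambridge University Press, 2001.

\bibitem{AP} V. Andrieu and L. Praly. On the existence of a Kazantzis--Kravaris/Luenberger observer. \emph{SIAM J. Control Optim.}, 45(2):432--456, 2006.

\bibitem{Pachy} V. Pachy, V. Andrieu, P. Bernard, L. Brivadis, and L. Praly. On the existence of KKL observers with nonlinear contracting dynamics. arXiv:2402.16432, 2024.

\bibitem{BAP} P. Bernard, V. Andrieu, and L. Praly. Expressing an observer in preferred coordinates by transforming an injective immersion into a surjective diffeomorphism. \emph{SIAM J. Control Optim.}, 56(3), 2018. arXiv:1509.04865.

\bibitem{LS} W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.

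\bibitem{I} R. G. Sanfelice and L. Praly. Convergence of nonlinear observers on $\RR^n$ with a Riemannian metric (Part I). \emph{IEEE Trans. Automat. Control}, 57(7), 2012. Corrected version, arXiv:1412.6730.

\bibitem{II} R. G. Sanfelice and L. Praly. Convergence of nonlinear observers on $\RR^n$ with a Riemannian metric (Part II). \emph{IEEE Trans. Automat. Control}, 61(10), 2016. arXiv:1606.05834.

\bibitem{III} R. G. Sanfelice and L. Praly. Convergence of nonlinear observers on $\RR^n$ with a Riemannian metric (Part III). Report version, arXiv:2102.08340.

\bibitem{YWM} B. Yi, R. Wang, and I. R. Manchester. Reduced-order nonlinear observers via contraction analysis and convex optimization. \emph{IEEE Trans. Automat. Control}, 67(8), 2022. arXiv:2012.06158.

\bibitem{KJ} J. Kurzweil and J. Jarn\'{\i}k. Limit processes in ordinary differential equations. \emph{Z. Angew. Math. Phys.}, 38:241--256, 1987.

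\bibitem{SL} H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991.

\bibitem{Shinbrot} M. Shinbrot. On the analysis of linear and nonlinear systems. \emph{Trans. ASME}, 79:547--552, 1957.

\bibitem{Hirsch} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem{GG} M. Golubitsky and V. Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.

\end{thebibliography}

\section*{Appendix: Proof of Lemma~\ref{charts}}

\noindent\underline{A loop of coordinate systems:}
Fix $y_0\in h(K)$. Let $\psi^0$ and an open neighborhood $\mathcal O$ of $K\cap h^{-1}(y_0)$ be given by Assumption~\ref{two}. We may assume that $\mathcal O\subset\RR^p\times\mathcal B$ for a closed ball $\mathcal B$. By the disc theorem, an isotopy with compact support joins the identity to a diffeomorphism $\theta$ equal to $\psi^0(y_0,\cdot)$ on $\mathcal B$. Consider
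\[
\theta(z)+s\,a(y)\,b(z)\big[\psi^0(y,z)-\psi^0(y_0,z)\big],\qquad s\in[0,1],
\]
where $a$ and $b$ are cutoffs, with $a=1$ near $y_0$ and $b=1$ on $\mathcal B$. If the support of $a$ is small enough, the $z$-derivative of the last term is uniformly small. These maps are then diffeomorphisms in $z$. For $s=1$, we obtain a map $\bar\psi$ equal to $\psi^0$ on $Y\times\mathcal B$, where $Y$ is an open neighborhood of $y_0$. We shrink $Y$ so that $K\cap h^{-1}(\overline Y)\subset\mathcal O$.

Cover $h(K)$ by finitely many such sets $Y_j$, with associated $\mathcal O_j$ and $\bar\psi^j$. Choose cutoffs $a_j(y)$ supported in $Y_j$, and a cutoff $a_*(y)$ equal to $1$ near $h(K)$, such that $\sum_ja_j=1$ on $\supp a_*$. Take $U$ so small that Assumption~\ref{sdo} holds on its closure, $a_*=1$ on $h(U)$, and $U\cap h^{-1}(Y_j)\subset\mathcal O_j$ for all $j$.

Run the above isotopies forward and backward, one after another. This gives a smooth loop $\Phi(s,y,\cdot)$, $s\in\TT$, of diffeomorphisms of $\RR^k$, with $\Phi=\bar\psi^j$ for $s$ in pairwise disjoint open arcs $I_j$. The loop is the identity for large $|z|$ and does not depend on $y$ for large $|y|$. So
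\[
M_0=1+\sup\big|\partial_z\partial_s\Phi\,(\partial_z\Phi)^{-1}\big|
\]
is finite.

\smallskip\noindent\underline{Scaling:}
Let $\beta_j(s)$ be smooth, supported in $I_j$, with integral $1$. Let $\varsigma(s,y)$ be defined by
\[
\partial_s\varsigma=M_0\sum_ja_j(y)\big(\beta_j(s)-1\big),\qquad\varsigma(0,y)=0 .
\]
It is periodic in $s$ and bounded. For a positive integer $l$, set
\[
\psi(t,x)=e^{\varsigma(lt,y)}\,\Phi(lt,x).
\]
Define $F_0$ by $F_0(t,y,\psi)=\D\psi$, and let
\begin{gather*}
F=a_*F_0-(1-a_*)\lambda_0\xi,\\
\mathcal G=\bigcup_j\{lt\in I_j,\ y\in Y_j\},\qquad
\mathcal C=\bigcup_j\{lt\in\supp\beta_j,\ y\in\supp a_j\}.
\end{gather*}
We have
\[
\partial_\xi F_0=l\big[\partial_s\varsigma\,I+\partial_z\partial_s\Phi\,(\partial_z\Phi)^{-1}\big]+\partial_z(L_f\psi)\,(\partial_z\psi)^{-1}.
\]
Since $f$ has compact support, the last term is bounded by a constant $C$ independent of $l$. Properties 1) and 2) follow.

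If $(t,y)\notin\mathcal C$ and $y\in\supp a_*$, then $\partial_s\varsigma=-M_0$, so $F_0$ is $(l-C)$-contracting at $(t,y)$. Property 3) holds for $l\geq C+\lambda_0$.

On the $j$th piece of $\mathcal G$, set $\sigma=0$ in case a) and $\sigma=1$ in case b). There, for $x\in U$, the map $\psi$ is $e^\varsigma$ times the map given by Assumption~\ref{two}. So $\psi_1$ is a smooth function of $(t,y,v)$, and so is $\psi_2$ in case a). In case b),
\[
\psi_2-\D\psi_1=-\big(l\,\partial_s\varsigma+\partial_y\varsigma\,v\big)\psi_1
\]
is again such a function. Multiplying by $\chi$ and extending by zero gives property 4). \hfill\IEEEQED

\end{document}
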